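# A Short Proof of Identifiability for Causal Models with Autoregressive Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal strengths drift over time, the drift itself can reveal the causal structure. Huang, Zhang, Gong and Glymour (2019) stated that a linear acyclic model with first-order autoregressive coefficients is identifiable. We give a short, self-contained proof. The roots are the variables whose squares are serially uncorrelated. Given the roots, each variable has an observable decay rate that strictly decreases along edges, so a single sort yields a causal order. Two regressions then yield the parameters. The disturbances may have any distributions with finite positive variances. We also show that the original statement is false if an autoregressive coefficient may be zero, and we repair it in that case for Gaussian innovations.

## 1. Introduction

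In economic and neural time series, the influence of one variable on another seldom stays fixed. This complicates estimation, but it can help causal discovery. A linear Gaussian model with constant coefficients generally leaves some causal directions undetermined. Theorem 1 of Huang et al. (2019) asserts that the ambiguity disappears when every coefficient follows a first-order autoregression.

Our proof of this theorem rests on the fact that autoregressive decay rates multiply along a directed path. An effect therefore contains a component that decays faster than any corresponding component of its causes. The contributions are the following.

- In Section 3, we state the model and make its independence assumptions explicit.
- In Section 4, we establish identifiability of the graph and all parameters, without Gaussianity, faithfulness or finite fourth moments. The complete proof is Section S1.
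- We also examine the degenerate case in which an autoregression has order zero. Two counterexamples show that the printed statement fails there, and Proposition 1 gives a corrected version. The main proof does not depend on this part.

## 2. Motivation and Related Work

The only earlier proof we know is that of Huang et al. (2019). It expands $E[x_{i,t}^2x_{i,t+p}^2]$ over directed paths and determines the sign of each group of terms from Gaussian moment formulas. It then recovers the order level by level through two further expansions, subject to a non-proportionality proviso. For the parameters, it quotes an identification theorem for varying-coefficient regression (on that subject see Pagan, 1980; Wall, 1987).

We keep their statistic and their idea of finding the roots first, but we never have to evaluate the statistic at a non-root. A sort replaces the recursion, and no identification theorem is quoted.

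Our tools are classical. Path expansions go back to Wright (1934). Granger and Morris (1976) discuss the autocorrelations of sums and products of independent autoregressions. Recovering rates from a sum of exponentials is the idea of Prony's method. Regressing products of residuals on products of regressors follows Hildreth and Houck (1968).

Among related approaches to causal discovery, Chen et al. (2019) order variables by conditional variances, and Gnecco et al. (2021) order them by tail behavior. Both treat constant coefficients. Guo et al. (2023) exploit the dependence that random mechanisms create between exchangeable observations. Results for location-scale noise (Immer et al., 2023; Xia et al., 2026) do not cover the present model, whose conditional distributions need not form a location-scale family.

## 3. Time-Varying Linear Causal Models

Let $G$ be a directed acyclic graph on $\{1,\dots,m\}$ with parent sets $\mathbb{PA}_i$. A *root* is a vertex without parents, and a *causal order* lists every parent before its children. The observations $X_t=(x_{1,t},\dots,x_{m,t})^{\mathrm T}$ obey

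$$
x_{i,t}=\sum_{j\in\mathbb{PA}_i}b_{ij,t}\,x_{j,t}+e_{i,t},
\qquad
b_{ij,t}=\alpha_{ij,0}+\alpha_{ij,1}b_{ij,t-1}+\epsilon_{ij,t},
\tag{1}
$$

with $|\alpha_{ij,1}|<1$. We use the following conventions, all of which the original proof also relies on.

- The noises $e_{i,t}$ and innovations $\epsilon_{ij,t}$ form mutually independent i.i.d. sequences with mean zero.
- Their variances $\sigma_i^2$ and $w_{ij}$ are finite and positive. In particular, every coefficient does vary.
- The coefficients are in their stationary regime.

The last convention loses nothing: the effect of an initial value decays geometrically, so the shifted process converges in law to the stationary one. The stationary process is a function of an i.i.d. sequence and hence ergodic, so one infinitely long series determines its law. Accordingly, *identifiable* means determined by the law of $(X_t)$.

Let $B_t$ collect the coefficients at time $t$, and write

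$$
\alpha_{ij}=\alpha_{ij,1},\qquad
\mu_{ij}=\frac{\alpha_{ij,0}}{1-\alpha_{ij}},\qquad
v_{ij}=\frac{w_{ij}}{1-\alpha_{ij}^2},\qquad
\tilde b_{ij,t}=b_{ij,t}-\mu_{ij}.
$$

Thus $\mu_{ij}$ and $v_{ij}$ are the mean and variance of $b_{ij,t}$. Iterating (1) gives, for $p\ge1$,

$$
\tilde b_{ij,p}=\alpha_{ij}^p\,\tilde b_{ij,0}+\eta_{ij,p}.
\tag{2}
$$

For fixed $p$, the $\eta_{ij,p}$ are independent of each other and of $B_0$, with mean zero and variance $(1-\alpha_{ij}^{2p})v_{ij}$.

A set $F$ of edges used as a subscript denotes a product. For example, $\alpha_F=\prod_{(j\to i)\in F}\alpha_{ij}$, and the empty product is $1$. Repeated substitution in (1) gives

$$
x_{i,t}=\sum_k A_{ik}(B_t)\,e_{k,t},
\qquad
A_{ik}(B_t)=\sum_{P}b_{P,t},
\tag{3}
$$

where $P$ runs over the directed paths from $k$ to $i$, and $A_{ii}=1$. In particular, **the vectors $X_t$ are independent given the coefficient process $\mathcal B=(B_t)_t$.**

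## 4. Model Identifiability

**Theorem 1.** *Consider models (1) whose autoregressions have order exactly one, that is, $0<|\alpha_{ij,1}|<1$ on every edge. The law of $(X_t)$ determines the graph $G$, hence its causal orders, and all the parameters $\alpha_{ij,0}$, $\alpha_{ij,1}$, $w_{ij}$ and $\sigma_i^2$.*

We outline the argument here and give it in full in Section S1.

*Proof sketch.*

1. *Roots.* If $x_{i,t}^2$ is serially uncorrelated, extrapolating to lag zero shows that $E[x_{i,0}^2\mid\mathcal B]$ is constant. This happens only at roots.
2. *Order.* Multiply $x_{i,t}$ by a weighted sum of the roots. The lagged second moments of this product form a positive combination of exponentials. The smallest modulus of a base is the minimum of $|\alpha_P|$ over paths $P$ from a root to $i$, which strictly decreases along edges.
3. *Parameters.* Regress each variable on its predecessors. The conditional autocovariance of the residual displays the autocovariance of every coefficient. ∎

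The statement printed by Huang et al. (2019) does not explicitly exclude $\alpha_{ij,1}=0$. At that value, both of its conclusions can fail. In the examples below, $x_{1,t}=e_{1,t}$ and $x_{2,t}=b_tx_{1,t}+e_{2,t}$, with $b_t$ i.i.d.

**Example 1 (the order is not identifiable).** Let $b_t=\pm\frac12$ with equal probabilities, $e_{1,t}\sim\mathcal N(0,1)$ and $e_{2,t}\sim\mathcal N(0,\frac34)$. Given $\mathcal B$, the $X_t$ are independent bivariate normal vectors with unit variances and correlations $b_t$. This familiar normal mixture is symmetric in its two coordinates, so the reversed model has the same law.

**Example 2 (the parameters are not identifiable).** Let $e_{1,t}=\pm1$ with equal probabilities, $b_t\sim\mathcal N(\mu,w)$ and $e_{2,t}\sim\mathcal N(0,\sigma^2)$. The law depends on $w$ and $\sigma^2$ only through $w+\sigma^2$.

The independence convention also cannot be weakened to uncorrelatedness. In Example 1, let $b_t$ instead be a stationary Markov chain that keeps its sign with probability $(1+\alpha)/2$. Then $b_t-\alpha b_{t-1}$ is uncorrelated white noise, and the symmetry remains.

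The calculations of Huang et al. use Gaussian innovations. In that setting zero coefficients can be admitted, and the only obstruction is the kind of root seen in Example 2.

**Proposition 1.** *Consider models (1) with Gaussian innovations, arbitrary noise distributions and any $\alpha_{ij,1}\in(-1,1)$. Two such models with the same law have a causal order in common. If no root $k$ has $|x_{k,0}|$ almost surely constant, they have the same graph and parameters.*

## 5. Conclusion

Once the roots are known, a causal order of model (1) can be read from one decay rate per variable. This gives a distribution-free proof of identifiability using only conditioning and linear algebra. For memoryless coefficients the distribution-free statement is false. We have not classified the non-Gaussian innovation laws for which identifiability survives in that case.

---

# Supplementary Material

## S1. Proof of Theorem 1

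We begin with a lemma that recovers lag zero from the positive lags.

**Lemma S1.** *There are constants $c_1,\dots,c_N$ with sum $1$ such that every polynomial $f$ of degree at most two in each coefficient satisfies*

$$
f(B_0)=\sum_{p=1}^N c_p\,E[f(B_p)\mid B_0].
$$

*Proof.* These polynomials are spanned by the products $h$ that contain, for each edge, one of the factors $1$, $\tilde b_{ij}$ or $\tilde b_{ij}^2-v_{ij}$. By (2),

$$
E[h(B_p)\mid B_0]=\lambda_h^p\,h(B_0),
$$

where $\lambda_h\ne0$ is the corresponding product of factors $1$, $\alpha_{ij}$ or $\alpha_{ij}^2$. The polynomial $1-\prod_h(1-z/\lambda_h)$ has no constant term, so we may write it as $\sum_{p=1}^N c_pz^p$. It equals $1$ at every $\lambda_h$, which proves the identity for every $h$. Taking $h=1$ gives $\sum_pc_p=1$. ∎

*Proof of Theorem 1.*

**Phase I: the roots.** We claim that $i$ is a root if and only if

$$
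E[x_{i,0}^2\,x_{i,p}^2]=\big(E[x_{i,0}^2]\big)^2\quad\text{for all }p\ge1.
\tag{4}
$$

A root is an independent sequence, so it satisfies (4). Conversely, assume (4) and put

$$
f_i(B_t)=E[x_{i,t}^2\mid\mathcal B]=\sum_k\sigma_k^2A_{ik}(B_t)^2.
$$

By conditional independence, (4) says that $E[f_i(B_0)f_i(B_p)]=(E[f_i(B_0)])^2$. A path uses each edge at most once, so Lemma S1 applies to $f_i$. Multiply its identity by $f_i(B_0)$ and take expectations. This is legitimate because each product $f_i(B_0)f_i(B_p)$ is nonnegative with finite mean. We obtain

$$
E[f_i(B_0)^2]=\sum_pc_p\,E[f_i(B_0)f_i(B_p)]=\big(E[f_i(B_0)]\big)^2.
$$

Hence $f_i(B_0)$ is almost surely constant.

Suppose that $i$ has a parent $j$. With the other coefficients fixed, $f_i$ is a quadratic in $b_{ij}$ with leading coefficient $f_j\ge\sigma_j^2>0$, so it takes each value at most twice. But $b_{ij,0}$ is independent of the other coefficients. Its support has at least three points, because by (1) it is a sum of two independent nonconstant variables. So $f_i(B_0)$ is not constant, and this contradiction proves the claim.

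**Phase II: a causal order.** By Phase I, the law determines the roots and their variances, so we can form

$$
z_t=\sum_{k\text{ a root}}x_{k,t}/\sigma_k^2.
$$

Let $\mathcal P_i$ be the set of directed paths from a root to $i$. If $i$ is a root, it consists of the empty path. Using (3) and substituting $b=\mu+\tilde b$ gives

$$
E[x_{i,t}z_t\mid\mathcal B]=\sum_{P\in\mathcal P_i}b_{P,t}=\sum_F d(F)\,\tilde b_{F,t},
$$

where $F$ runs over the subsets of paths in $\mathcal P_i$ and the $d(F)$ are constants. No path in $\mathcal P_i$ properly contains another, because roots have no incoming edges. Therefore $d(P)=1$ for every $P\in\mathcal P_i$.

By (2) and the independence of the edges, $E[\tilde b_{F,0}\tilde b_{F',p}]$ equals $v_F\alpha_F^p$ if $F=F'$, and zero otherwise. Conditional independence now gives

$$
E[x_{i,0}z_0\,x_{i,p}z_p]=\sum_F d(F)^2\,v_F\,\alpha_F^p,\qquad p\ge1.
\tag{5}
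$$

The left side exists: by (3), its integrand is a linear combination of products of three independent integrable factors, of the forms $b_{P,0}b_{Q,p}$, $e_{k,0}e_{l,0}$ and $e_{k',p}e_{l',p}$.

Geometric sequences with distinct nonzero bases are linearly independent, by the Vandermonde determinant. The weights in (5) are nonnegative, so terms with equal bases cannot cancel. The law therefore determines the set $\{\alpha_F:d(F)\neq0\}$. Since $F\subseteq P$ implies $|\alpha_F|\ge|\alpha_P|$, the smallest modulus in this set is

$$
\rho_i=\min_{P\in\mathcal P_i}|\alpha_P|>0.
$$

If $j\to i$ is an edge, appending it to a minimizing path for $j$ gives

$$
\rho_i\le|\alpha_{ij}|\,\rho_j<\rho_j.
$$

Sorting the variables by decreasing $\rho_i$, with ties broken arbitrarily, thus yields a causal order.

**Phase III: the edges and parameters.** Fix $i$, and let $U_t$ be the vector of variables that precede $x_{i,t}$ in this order. For a predecessor $j$ that is not a parent, set $b_{ij,t}=\mu_{ij}=v_{ij}=\alpha_{ij}=0$. The process $U$ is independent of the noise and coefficients in the equation for $x_i$. The matrix $\Sigma_t=E[U_tU_t^{\mathrm T}\mid\mathcal B]$ is positive definite, because $A$ in (3) is unit triangular and every $\sigma_k^2$ is positive.

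The regression $E[x_{i,0}\mid U_0]=\sum_j\mu_{ij}x_{j,0}$ therefore determines the $\mu_{ij}$. Its residual is

$$
r_t=x_{i,t}-\sum_j\mu_{ij}x_{j,t}=\sum_j\tilde b_{ij,t}x_{j,t}+e_{i,t}.
$$

Writing $\gamma_{ij}(p)=v_{ij}\alpha_{ij}^p$, with $\gamma_{ij}(0)=v_{ij}$, we have

$$
E[r_0r_p\mid U_0,U_p]=\sum_j\gamma_{ij}(p)\,x_{j,0}x_{j,p}+\sigma_i^2\,\mathbf 1_{\{p=0\}},\qquad p\ge0.
\tag{6}
$$

For $p\ge1$, the coefficients in (6) are unique. Indeed, if $U_0^{\mathrm T}DU_p=0$ almost surely for a constant matrix $D$, then

$$
0=E\big[(U_0^{\mathrm T}DU_p)^2\mid\mathcal B\big]=\big\|\Sigma_0^{1/2}D\,\Sigma_p^{1/2}\big\|_{\mathrm{Frob}}^2,
$$

so $D=0$. Hence the law determines $\gamma_{ij}(1)$ and $\gamma_{ij}(2)$. The edge $j\to i$ is present exactly when $\gamma_{ij}(1)\ne0$, and then

$$
\alpha_{ij,1}=\frac{\gamma_{ij}(2)}{\gamma_{ij}(1)},\qquad
v_{ij}=\frac{\gamma_{ij}(1)}{\alpha_{ij,1}},\qquad
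w_{ij}=(1-\alpha_{ij,1}^2)v_{ij},\qquad
\alpha_{ij,0}=(1-\alpha_{ij,1})\mu_{ij}.
$$

Finally, $\sigma_i^2=E[r_0^2]-\sum_jv_{ij}E[x_{j,0}^2]$. ∎

## S2. Proof of Proposition 1

This section is needed only when some $\alpha_{ij,1}$ vanishes. It borrows from the theory of random recursions the idea that multiplicative feedback produces heavy tails (Kesten, 1973), but uses no result of that theory. We work at time $0$ and omit the time index.

*Proof.* **Phase I: a common order.** Let $G$ and $G'$ be the two graphs. We must show that $G\cup G'$ is acyclic. Suppose instead that it has a strongly connected component $C$ with $|C|\ge2$.

Let $W$ be the set of vertices outside $C$ from which $C$ is reachable in $G\cup G'$. In both graphs, parents of vertices in $W$ lie in $W$, and parents of vertices in $C$ lie in $C\cup W$. Condition on a value of $X_W$ at which the two conditional laws of $X_C$ agree, and absorb the terms from $W$ into the noises. Each model becomes an acyclic system on $C$ with mutually independent Gaussian coefficients and nonconstant noises.

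Let $k\to l$ be an edge within $C$ in either model. Given all noises and all coefficients except $b_{lk}$, the variable $x_l$ is Gaussian with standard deviation $\sqrt{v_{lk}}\,|x_k|$. Hence there is $\delta>0$ such that, for all these edges and all $u>0$,

$$
\Pr(|x_l|\ge2u)\ge\delta\Pr(|x_k|\ge u).
$$

For $j,k\in C$ and $M\ge2$, there is a walk from $j$ to $k$ within $C$ whose length lies between $\log_2(2M)$ and $\log_2(2M)+|C|$. Iterating along it gives a constant $K$, independent of $M$ and $u$, with

$$
\Pr(|x_k|\ge2Mu)\ge M^{-K}\Pr(|x_j|\ge u).
\tag{7}
$$

In particular, every variable in $C$ is unbounded.

Choose $j\in C$ with no $G$-parent in $C$. It must have a $G'$-parent in $C$. Let $R$ be the Euclidean norm of the vector of its $G'$-parents in $C$, and put

$$
\pi(M)=\limsup_{u\to\infty}\ \Pr\big(R\ge M|x_j|\ \big|\ |x_j|\ge u\big).
$$

In the first model, (3) gives $X_C=a\,x_j+y$, where $(a,y)$ is independent of $x_j$ and the entries of $a$ are polynomials in Gaussian variables. Thus $\pi(M)\le\Pr(\|a\|\ge M)$, which decays faster than every power of $M$.

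In the second model, let $n$ be the noise of $x_j$, and take $u$ so large that $\Pr(|n|\le u)\ge\frac12$. Condition on $n$ and the parents of $j$, on the event that $|n|\le u$ and $R\ge2Mu$. Then $x_j/R$ is Gaussian, with mean bounded and variance bounded above and away from zero, uniformly in $M$ and $u$. It therefore lies in $[\frac1{2M},\frac1M]$ with probability at least $c/M$, for a constant $c>0$. When it does, $|x_j|\ge u$ and $R\ge M|x_j|$. Since $n$ is independent of $R$, inequality (7) gives

$$
\pi(M)\ge\tfrac c2\,M^{-K-1}.
$$

The two bounds contradict each other for large $M$.

**Phase II: the edges and parameters.** Use the common order in Phase III of Section S1. The identification of $\mu_{ij}$ and $\gamma_{ij}(1)$ there, and equation (6), do not require $\alpha_{ij}\ne0$.

If no root has constant modulus, then $1,x_1^2,\dots,x_m^2$ are linearly independent. Otherwise, the last variable $x_j$ appearing in a linear relation would have its modulus determined by its predecessors. A root is independent of its predecessors, so its modulus would be constant. A non-root has a conditional density whenever one of its parents is nonzero, which happens with positive probability. Both cases are impossible.

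Equation (6) at $p=0$ therefore determines $\sigma_i^2$ and all $v_{ij}$. The edges are the pairs with $v_{ij}>0$. On each edge $\alpha_{ij,1}=\gamma_{ij}(1)/v_{ij}$, and $w_{ij}$ and $\alpha_{ij,0}$ follow as before. ∎
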